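# Understanding the Price of Stable Transformer Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-LN Transformers and initializations such as Admin gain stability by letting each layer depend only lightly on its residual branch. Experiments suggest that this also limits what training can achieve. We prove that it does, and that the cost can be exponential.

Let $S$ be the sum of the squared residual dependencies at initialization. Consider a causal Transformer with context length $n$ and attention window $w$ that must recall its first token, and put $R=n/w+\log n$. If $S\ge CR$, one gradient step learns the task. If $S\le cR$, training makes no progress without a budget of $e^{\Omega(R)}$. This lower bound holds for minibatch SGD under every stable learning rate schedule, and for Adam with the hinge loss and paired batches.

Thus Post-LN learns at cost $\mathrm{poly}(R)$, while Pre-LN and Admin need cost $e^{\Omega(R)}$, although they can represent the solution at depth $O(R)$. With ordinary causal attention, the gap is $\mathrm{polylog}(n)$ against $n^{\Omega(1)}$. We also show that, unless the window is very short, no nondecreasing choice of shortcut weights lets SGD learn both first-token and last-token recall cheaply.

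## 1 Introduction

Deep Transformers are easier to train when their residual branches start out weak. Pre-LN achieves this through a growing residual stream (Xiong et al., 2020). Admin (Liu et al., 2020) and DeepNorm (H. Wang et al., 2022) achieve it by enlarging the shortcut.

Liu et al. explain the benefit by an *amplification effect*. If sub-layer $i$ draws a fraction $\beta_i^2$ of its variance from its branch, they estimate that parameter perturbations are amplified in proportion to $S=\sum_i\beta_i^2$. With $N$ sub-layers, $S$ is of order $N$ for Post-LN and $\log N$ for Pre-LN.

Their account makes two further claims, supported by experiments. Light dependency limits the quality of the trained model. And this limit can be avoided by starting light and letting training increase the dependency, as Admin does. We examine both claims by asking: *what does a stable initialization make hard to learn?*

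Expressive power cannot answer this question, because Admin and Post-LN describe the same functions. One has to follow training. We do so for finite-width networks with multi-head softmax attention, ReLU feedforward layers and normalization.

We find that $S$ has a threshold. Recalling the first token at subexponential cost requires $S=\Omega(R)$, and a sufficiently large multiple of $R$ is enough. On this task, the quantity blamed for instability is necessary for efficient learning. Trainable shortcut weights do not help, since the gradient that should adjust them is exponentially small. The sampling noise of SGD does not help either, because its effect telescopes over time.

To our knowledge, this is the first proof of a superpolynomial training advantage for Post-LN over Pre-LN.

## 2 Preliminaries

**Architectures and Notations.** We use RMS normalization without gains, scaled to unit length: $\nu(z)=z/|z|$. There are $n\ge2$ positions and $N$ sub-layers of width $d$. Odd sub-layers are attention and even ones are feedforward. Token embeddings start orthonormal, and $x_{0,t}$ is the normalized embedding at position $t$. Write $f_{i,t}$ for the output of branch $i$ applied to $x_{i-1}$.

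A *post-normalized* network computes
$$x_{i,t}=\nu(\boldsymbol\omega_i\odot x_{i-1,t}+f_{i,t}).$$
The vector $\boldsymbol\omega_i$ is trainable and starts at $\omega_i\mathbf 1$, where $1\le\omega_1\le\dots\le\omega_N$. Post-LN has $\omega_i=1$. For Admin we take its nominal profile $\omega_i=\sqrt i$.

A *Pre-LN* network computes
$$z_0=x_0,\qquad z_{i,t}=z_{i-1,t}+f_{i,t},\qquad x_{i,t}=\nu(z_{i,t}).$$
We assign it $\omega_i=\sqrt i$, the order of $|z_{i-1,t}|$. In all cases,
$$\beta_i^2=\frac1{1+\omega_i^2},\qquad S=\sum_{i=1}^N\beta_i^2 .$$
So $S=N/2$ for Post-LN, and $S\le\log(N+1)$ for Pre-LN and Admin.

**Feedforward Network and Attention.** Each branch has the form $f_t=Oh_t$ with $O\in\mathbb R^{d\times d}$. A feedforward branch has $h_t=\sqrt2\,\mathrm{ReLU}(Ux_t)$.

In attention, position $t$ sees $I_t=\{\max(1,t-w),\dots,t\}$, where $1\le w\le n$. The case $w=n$ is ordinary causal attention. With $H$ heads of dimension $k=d/H$,
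$$h_t=(V^am^a_t)_{a\le H},\qquad m_t^a=\sum_{s\in I_t}A^a_{ts}x_s,$$
where $A^a_{t\cdot}$ is the softmax of
$$L^a_{ts}=\frac d{\sqrt k}\langle Q^ax_t,\Theta_{ts}K^ax_s\rangle .$$
This is the standard attention scaling, written for unit vectors. The $\Theta_{ts}$ are fixed orthogonal matrices, so rotary position encodings are allowed. All weight matrices start with independent $\mathcal N(0,1/d)$ entries.

Let $\theta$ collect the matrices, embeddings and shortcut weights, with initial value $\theta_0$. On input $X$, the prediction is $\hat y=\langle v,F_X(\theta)\rangle$, where $F_X=x_{N,n}$. The readout $v$ starts at zero.

**Tasks.** The label $y\in\{\pm1\}$ is uniform. In FIRST, the first token is $y$. The remaining tokens, called the *context*, are independent of $y$. A *blank context* repeats one further token, the blank. In LAST, the last token is $y$ and all others are blank. We set
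$$R=n/w+\log n .$$

**Losses.** We use the hinge loss and *smooth losses*. A smooth loss has minimum zero and derivative $\partial_{\hat y}\ell=g(\hat y)-y$. Here $g$ is odd, $0\le g'\le1$, $g''$ is bounded, $g(Y)=1$ for some $Y$, and $g'\ge\mu>0$ on $[-Y,Y]$. The square loss is an example. So is cross-entropy with label smoothing in $(0,1/2]$, after scaling and shifting.

We call $\mathbb E[y\hat y]$ the *progress*. All these losses satisfy $\ell(\hat y,y)\ge\ell(0,y)-y\hat y$. Hence the population loss falls below its initial value by at most the progress.

**Training.** We consider two families of algorithms.

*Stable SGD* uses a smooth loss and independently sampled batches of any size. With batch loss $\mathcal L_\tau$, it updates
$$v\leftarrow v-\eta_\tau\nabla_v\mathcal L_\tau,\qquad \theta\leftarrow\theta-\eta_\tau\Gamma\nabla_\theta\mathcal L_\tau .$$
The fixed matrix $\Gamma\succeq0$ allows layerwise rates and preconditioning. Both $\Gamma$ and the schedule $\eta_\tau\ge0$ may depend on $\theta_0$, but not on the samples. Let $J$ be the derivative of $F$ at $\theta_0$ on the all-blank input, and let $\eta=\max_\tau\eta_\tau$. We require
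$$\eta\le1,\qquad \eta\,\|J\Gamma J^\top\|\le \frac1{2Y}. \tag{1}$$
Up to constants, this is the usual step-size limit for readouts of unit norm.

*Paired training* uses the hinge loss, and each sampled context enters its batch with both values of the first token. The update rule is arbitrary, provided each step has norm at most $\Lambda$ times the largest gradient norm seen so far. This includes momentum. It also includes Adam, with $\Lambda$ equal to the largest learning rate divided by Adam's $\epsilon$.

Paired training may also use weight decay with matched noise. After each step, every matrix $W$ is then replaced by $\sqrt{1-\sigma^2}\,W+\sigma W'$, where $W'$ is a fresh initialization and $\sigma\in[0,1]$ is fixed.

**Budget and Constants.** Training has *budget* $Z$ if $N$, $d$, the batch size, the number of steps $T$, and $\|\Gamma\|$ or $\Lambda$ are all at most $Z$. Constants $c,C>0$ depend only on the loss and may change between lines. We always assume $k\ge C$. In lower bounds we also assume $Z\ge C$ and $d\ge C\log(nZ)$.

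## 3 Potential from Heavy Dependency

Heavy dependency carries the first token to the last position before any training.

**Theorem 1.** *Let $0<\delta<1/2$. Consider a post-normalized network with*
$$S\ge C(R+\log(1/\delta)),\qquad d\ge(N/\delta)^C\log n .$$
*For FIRST with any context distribution, the following hold with probability at least $1-\delta$ over $\theta_0$.*

*(a) One gradient step on all parameters, with the hinge loss, a single pair and learning rate $4(S+2)^2$, gives expected loss at most $\delta$.*

*(b) Stable SGD with $\Gamma=0$ and $\eta_\tau=1/2$ has average expected loss at most $\delta$ over $T\ge CS^2/\delta$ steps.*

Two contractions compete. Attention pulls every position toward the first one at a rate exponential in $S$. The ReLU layers pull the two possible first tokens toward each other, but only at rate $1/S$. The inputs therefore form two tight clusters, which the readout separates. The proof is in Appendix B.

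Light networks can represent a solution too. Admin contains the solution above in its parameter space. For the blank context, Pre-LN has an exact solution with $O(R)$ sub-layers and bounded weights (Appendix F).

## 4 Stagnation from Light Dependency

### 4.1 Flatness at Initialization

Let $X^\circ$ be the input $X$ with the label's position set to blank. Put $P=\varepsilon^{-1/100}$. We call $X$ *$\varepsilon$-flat at $\theta_0$* if both conditions below hold.

1. On the ball of radius $1/P$ around $\theta_0$, the derivatives of $F_X$ and $F_{X^\circ}$ exist, have norm at most $P$, and are $P$-Lipschitz.
2. At $\theta_0$, the two maps differ by at most $\varepsilon$, and so do their derivatives.

**Proposition 1.** *Suppose $N,d\le Z$ and $S+\log Z\le cR$. Fix an input $X$ of FIRST, and assume that its context is blank or that $n\le Z$. Then $X$ is $e^{-R/9}$-flat at $\theta_0$ with probability at least $1-Z^{-4}$.*

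Each branch is symmetric in sign, so its first-order effect on the moments of a perturbation cancels. Information therefore spreads through sub-layer $i$ at rate $\beta_i^2$. The proof is in Appendix C.

### 4.2 Impact of Gradient Noise

Flatness alone does not stop SGD. A single example gives the readout a gradient of order one, and the ball above is exponentially small. Nevertheless, the hidden parameters stay inside it.

**Theorem 2.** *Train a Pre-LN or post-normalized network on FIRST with the blank context, using stable SGD with budget $Z$. If $S+\log Z\le cR$, then with probability at least $1-1/Z$ the progress is at most $e^{-R/18}$ at every step.*

Sampling noise moves the readout along the common output direction, with some coefficient $\alpha_\tau$. The final normalization hides this motion from the other parameters. Deviations in the remaining directions are multiplied by factors $1+\lambda(\alpha_\tau-\alpha_{\tau+1})\alpha_{\tau+1}$, with $\lambda\ge0$. Their product is controlled by a telescoping sum. The proof is in Appendix D.

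### 4.3 Adaptive Optimizers

With paired batches, condition (1) is unnecessary. The context may also be arbitrary when the sequence spans many windows.

**Theorem 3.** *Train a Pre-LN or post-normalized network on FIRST by paired training with budget $Z$. Assume that the context is blank or that $n\le Z$. If $S+\log Z\le cR$, then with probability at least $1-1/Z$ the progress is at most $e^{-R/18}$ at every step.*

When $\sigma>0$, the weights can travel far from their starting point. The plateau thus occupies almost all of the Gaussian measure on weights.

## 5 Comparing Initializations

### 5.1 Cost Comparison

Fix a target loss strictly between zero and the initial loss. The following corollaries concern FIRST with the blank context, under either training family and the standing assumptions of Section 2.

**Corollary 1.** *Post-LN reaches the target with $O(R)$ sub-layers and budget $R^{O(1)}$.*

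**Corollary 2.** *Pre-LN and Admin need budget $e^{\Omega(R)}$, whatever their depth. For Admin, budget $e^{O(R)}$ suffices.*

The upper bounds follow from Theorem 1 with $N=CR$ and $N=e^{CR}$, respectively. The lower bound follows from Theorems 2 and 3, since $S\le\log(2Z)$.

| Budget needed | Full causal attention | Fixed window |
|---|---|---|
| Post-LN | $\mathrm{polylog}(n)$ | $\mathrm{poly}(n)$ |
| Pre-LN | $n^{\Omega(1)}$ | $e^{\Omega(n)}$ |
| Admin | $n^{\Theta(1)}$ | $e^{\Theta(n)}$ |

### 5.2 No Profile Serves Both Ends

One might hope that an intermediate profile combines the benefits of light and heavy dependency. However, the dependency needed to reach the first token erases the last one.

**Theorem 4.** *Let $w\ge C$ and $Z\le e^{cR}$. Consider Pre-LN, or a post-normalized network with any profile $1\le\omega_1\le\dots\le\omega_N$. For at least one of LAST and blank-context FIRST, each stable SGD algorithm with budget $Z$ has progress at most $e^{-cR}$ throughout, with probability at least $1-1/Z$.*

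The proof is in Appendix E. A change of wiring removes the obstruction. Let the readout of Post-LN see $(x_{0,n},x_{N,n})/\sqrt2$. The first half separates LAST and the second separates FIRST. The argument for Theorem 1(b) then learns either task with budget $R^{O(1)}$.

### 5.3 Scope

The results are asymptotic, and we report no experiments. The lower bounds concern the loss, so they do not exclude a correct sign with an exponentially small margin. The proofs use the zero initial readout. Adam with unpaired batches, and unpaired SGD with random contexts, remain open.

## 6 Related Work

**Normalization and Depth.** Analyses of gradients (Xiong et al., 2020) and rank collapse (Dong et al., 2021; Noci et al., 2022; X. Wang et al., 2026) explain why strong branches can be harmful. The LAST half of Theorem 4 rests on that known collapse mechanism. Sun et al. (2025) and Chen and Wei (2026) argue, through signal propagation and experiments, that Pre-LN underuses depth. They do not bound training time. The accumulation of squared branch scales is familiar from Hayou et al. (2021).

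**Position Bias.** FIRST goes back to the latching problem of Bengio et al. (1994), and Chiang and Cholak (2022) study it for Transformers. Luo et al. (2016) show that effective receptive fields can be small, and Xiao (2025) discusses this for sliding windows. Wu et al. (2025) prove first-token collapse in attention-only models.

Closest to our propagation estimates are Herasimchyk et al. (2026) and Chowdhury (2026). They analyze linear transport models with residual mixing, leaving out normalization and feedforward layers. The former show that cumulative mixing decides collapse. The latter argues that small influence slows learning. We treat the nonlinear network and prove bounds along the training trajectory.

**Limits of Gradient Training.** Comparing training with a trajectory that carries no label information follows Shalev-Shwartz et al. (2017) and Abbe and Sandon (2020). Their hardness results for parities rely on large families of nearly orthogonal targets. Here the target is a single input bit, and the initialization determines the hardness.

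## 7 Conclusion

We proved that light residual dependency can make a representable task exponentially expensive to learn. For first-token recall, the threshold is $\sum_i\beta_i^2=\Theta(n/w+\log n)$. Post-LN reaches it at depth proportional to this quantity, while Pre-LN and Admin need exponential depth. Under the algorithms considered, training does not supply the missing dependency.

# Appendices

## A Forward Propagation at Initialization

Put $b_i=1/\omega_i$, so that $\beta_i^2\le b_i^2\le2\beta_i^2$. For post-normalized networks, put $z_i=x_i$. Write $\Pi\psi(t)$ for the average of $\psi$ over $I_t$, and $\|\cdot\|_q$ for the $L^q$ norm over the initialization. We often use
$$|\nu(u)-\nu(u')|^2=\frac{|u-u'|^2-(|u|-|u'|)^2}{|u||u'|}\le\frac{|u-u'|^2}{|u||u'|}. \tag{2}$$

A forward pass is *admissible* if, at every sub-layer and position, the vector being normalized has norm at least $\frac12\omega_i$ in the post-normalized case, or $\frac12\sqrt{i+1}$ for Pre-LN. It is *strictly admissible* if this holds with $0.6$ in place of $\frac12$.

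The ReLU kernel (Cho and Saul, 2009) is
$$\kappa(\cos\phi)=\cos\phi+(\sin\phi-\phi\cos\phi)/\pi .$$
It satisfies $0\le\kappa'\le1$. On $[0,\pi]$ we have $0\le\sin\phi-\phi\cos\phi\le\phi^3/3$ and $1-\cos\phi\ge2\phi^2/\pi^2$. Hence
$$0\le\kappa(1-o)-(1-o)\le1.2\,o^{3/2}\qquad(0\le o\le2). \tag{3}$$

**Lemma 1.** *Condition on the inputs of a sub-layer and on its query and key matrices. Let $x,x'$ be two input states, possibly equal or from different passes, with branch outputs $f,f'$. For $0<\epsilon_0<1$, except with probability $Ce^{-c\epsilon_0^2d}$,*
$$|h|\le2,\qquad|\langle x,f'\rangle|\le\epsilon_0,\qquad|\langle f,f'\rangle-\chi|\le\epsilon_0 .$$
*Here $\chi=H^{-1}\sum_a\langle m^a,m'^a\rangle$ for attention, and $\chi=\kappa(\langle x,x'\rangle)$ for a feedforward branch.*

*Moreover, except with probability $CnNe^{-cd}$, a given pass is strictly admissible and all weight matrices have operator norm at most $3$.*

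*Proof.* The product $\langle h,h'\rangle$ has mean $\chi$. It is a sum of $d$ independent variables of subexponential norm $O(1/d)$. Apply Bernstein's inequality to it and to $|h|^2$ and $|h'|^2$. Then condition on $h,h'$ and apply it to the rows of $O$. Also, $\langle x,f'\rangle$ is conditionally $\mathcal N(0,|h'|^2/d)$. This proves the first claim. The operator norm bound is standard for Gaussian matrices.

In the post-normalized case, $|\omega x+f|\ge\omega+\langle x,f\rangle\ge0.6\,\omega$.

For Pre-LN, fix a position and expand
$$|z_i|^2=1+\sum_{j\le i}|f_j|^2+2\sum_{j\le i}\langle z_{j-1},f_j\rangle .$$
By the first claim, we may assume that $|f_j|^2\le1.1$ always and $|f_j|^2\ge0.9$ for even $j$. In the last sum, keep only the terms with $|z_{j-1}|^2\le1.2j$ and $|h_j|\le2$. This gives a martingale with conditionally Gaussian increments and total conditional variance at most $C(i+1)^2/d$. Its contribution exceeds $(i+1)/20$ in absolute value with probability at most $2e^{-cd}$. Outside these events, induction shows that no term was removed and that $0.4(i+1)\le|z_i|^2\le1.2(i+1)$. ∎

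**Lemma 2.** *Let $q\ge2$ and $k\ge C_q$. For fixed arrays $x,x'$ of unit vectors, with $\delta_s=x_s-x'_s$,*
$$\|A^a_{ts}\|_q\le \frac{C_q}{|I_t|},\qquad \mathbb EA^a_{ts}\ge\frac c{|I_t|},\qquad \|A^a_{ts}-A'^a_{ts}\|_q\le\frac{C_q\max_r|\delta_r|}{|I_t|},$$
$$\|f_t\|_q\le C_q,\qquad\|f_t-f_t'\|_q\le C_q\big(|\delta_t|+\Pi|\delta|(t)\big).$$

*Proof.* Fix a head and a position $t$, and move along the segment from $x$ to $x'$. Each score is distributed as a factor in $[0,1]$ times $\langle G,G'\rangle/\sqrt k$, for independent standard Gaussian vectors $G,G'$. Hence
$$\mathbb Ee^{\lambda L_{ts}}\le(1-\lambda^2/k)^{-k/2}\le e^{\lambda^2}\qquad(\lambda^2\le k/2).$$
Jensen's inequality gives $A_{ts}\le|I_t|^{-1}\exp(L_{ts}-\bar L)$, where $\bar L$ is the mean score. The first bound follows by Cauchy–Schwarz and Jensen. The second follows from $\mathbb E[1/A_{ts}]=\sum_r\mathbb Ee^{L_{tr}-L_{ts}}\le C|I_t|$.

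Let a dot denote the derivative along the segment. By bilinearity, $\|\dot L_{ts}\|_q\le C_q(|\delta_t|+|\delta_s|)$ for every $q$. Also,
$$\dot A_{ts}=A_{ts}\Big(\dot L_{ts}-\sum_rA_{tr}\dot L_{tr}\Big),\qquad|\dot m_t|\le\sum_sA_{ts}\big(|\delta_s|+2|\dot L_{ts}|\big).$$
The Hölder and Minkowski inequalities give the third bound, and also $\|m_t-m_t'\|_q\le C_q(|\delta_t|+\Pi|\delta|(t))$.

For vectors $u^a$ independent of $O$ and $V$,
$$\|O(V^au^a)_a\|_q^2\le C_qH^{-1}\sum_a\|u^a\|_q^2 .$$
This proves the last two bounds for attention. For feedforward branches they follow because ReLU is 1-Lipschitz. ∎

**Lemma 3.** *Let $p$ be even, $k\ge C_p$, and let $\psi\ge0$ satisfy $\Pi\psi\le6\psi$. Start two passes after sub-layer $j$, from states independent of the later weights and satisfying $|z_{j,t}-z'_{j,t}|\le\psi(t)$. Let $\mathcal A_i$ be the event that both are admissible from $j$ through $i$. Then*
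$$\|(z_{i,t}-z'_{i,t})\mathbf 1_{\mathcal A_i}\|_p\le C_pe^{C_pS}\psi(t).$$
*This remains true if one vector $\boldsymbol\omega_l$ is shifted by a fixed vector of norm at most $1$.*

*Proof.* Condition on the past, within $\mathcal A_{i-1}$. Put $b=b_i$, $\delta_s=z_{i-1,s}-z'_{i-1,s}$, $\delta_f=f_{i,t}-f'_{i,t}$ and $\rho=|\delta_t|+\Pi|\delta|(t)$. We claim that
$$\mathbb E\big[|z_{i,t}-z'_{i,t}|^p\mathbf 1_{\mathcal A_i}\big]\le|\delta_t|^p+C_pb^2\rho^p. \tag{4}$$

For Pre-LN, (2) bounds the differences of the normalized inputs by $2b|\delta_s|$. So $\|\delta_f\|_p\le C_pb\rho$ by Lemma 2. Taylor's theorem gives
$$|\delta_t+\delta_f|^p\le|\delta_t|^p+p|\delta_t|^{p-2}\langle\delta_t,\delta_f\rangle+C_p\big(|\delta_t|^{p-2}|\delta_f|^2+|\delta_f|^p\big).$$
The linear term is odd in $O$ and has mean zero. This proves (4).

For a post-normalized network, put $u=x_t+bf_t$ and $\zeta=|u|^2-1=2b\langle x_t,f_t\rangle+b^2|f_t|^2$. Define $u',\zeta'$ likewise. When $|u|,|u'|\ge1/2$,
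$$(|u||u'|)^{-p/2}\le\tfrac12\big(|u|^{-p}+|u'|^{-p}\big)\le1-\tfrac p4(\zeta+\zeta')+C_p(\zeta^2+\zeta'^2).$$
For large $C_p$, the last expression is nonnegative everywhere. By (2), the left side of (4) is at most the expectation of this expression times $|\delta_t+b\delta_f|^p$.

That product is a polynomial in $b$ with constant term $|\delta_t|^p$. Its linear coefficient is odd in $O$. Every other coefficient is bounded by $C_p(|\delta_t|+|\delta_f|)^p(1+|f_t|+|f_t'|)^4$, whose mean is at most $C_p\rho^p$ by Lemma 2. Since $b\le1$, (4) follows.

Now suppose the $L^p$ differences before sub-layer $i$ are at most $B\psi$. By (4) and Minkowski's inequality, those after it are at most $B(1+7^pC_pb_i^2)^{1/p}\psi$. Multiply over $i$.

In a shifted sub-layer, (2) bounds the new difference by $4|\delta_t|+2|\delta_f|$. This costs one extra factor $C_p$. ∎

## B Proof of Theorem 1

Fix an input and work on the events of Lemma 1, with $\epsilon_0=(\delta/N)^{C_0}$ for a large constant $C_0$. For two unit vectors, call one minus their inner product their *gap*. By Lemma 1, a feedforward sub-layer maps a gap $o$ to $\Psi_i(o)+O(\epsilon_0)$, where
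$$\Psi_i(o)=o-\beta_i^2\big(\kappa(1-o)-(1-o)\big).$$
This map is increasing and 1-Lipschitz, and $\Psi_i(o)\le o$.

**The two labels stay apart.** Position 1 attends only to itself. Let $u_\pm$ be its final states for the two labels. Their gap starts at $1$, and attention changes it by $O(\epsilon_0)$. For $r\ge2$, (3) and $\beta_i^2\le1/2$ give
$$\Psi_i(r^{-2})\ge r^{-2}-1.2\beta_i^2r^{-3}\ge(r+\beta_i^2)^{-2}.$$
By induction, the final gap is at least $(S+2)^{-2}-CN\epsilon_0$. This is the usual polynomial rate for ReLU (Hayou et al., 2019). Hence
$$|u_+-u_-|\ge1/(S+2). \tag{5}$$

**All positions approach the first.** Let $o_{i,t}$ be the gap between $x_{i,t}$ and $x_{i,1}$, and let $\bar A$ be the attention matrix averaged over heads. If all $o_{i-1,s}\le1$, an attention sub-layer gives
$$o_{i,t}\le(1-\beta_i^2)o_{i-1,t}+\beta_i^2\sum_s\bar A_{ts}o_{i-1,s}+C\epsilon_0. \tag{6}$$
Indeed, up to $O(\epsilon_0)$, the new inner product is a fraction with numerator $1-o_{i-1,t}+b_i^2\sum_s\bar A_{ts}(1-o_{i-1,s})\ge0$. Its denominator lies in $[1,1+b_i^2]$, because $|m^a_t|\le1$.

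The hypothesis $o\le1$ holds initially by orthonormality. Monotonicity of the profile and $S\ge2$ give $\beta_2^2\ge1/N$. So after sub-layer 2, all gaps are at most $1-1/(\pi N)+C\epsilon_0$. Their maximum then grows by at most $C\epsilon_0$ per sub-layer. Thus (6) applies at every attention sub-layer.

Define $\tilde o_{0,t}=\mathbf 1_{t>1}$. Update it by the right side of (6) without the error term, and leave it unchanged in feedforward sub-layers. Then $\tilde o_{i,1}=0$, and on our events $o_{i,t}\le\tilde o_{i,t}+Ci\epsilon_0$.

By Lemma 2, conditionally on the past, $\mathbb E\bar A_{tt}\le1-c_1$ for $t\ge2$, and $\mathbb E\bar A_{ts}\le C/|I_t|$. Put $\varphi(t)=t^{C_1}e^{C_1t/w}$. Then
$$\sum_{s<t}\frac{\varphi(s)}{\varphi(t)}\le\frac{\min(t,w)}{C_1}\le\frac{|I_t|}{C_1}.$$
For large $C_1$, each attention sub-layer therefore multiplies $\max_t\mathbb E\tilde o_{i,t}/\varphi(t)$ by at most $1-c_1\beta_i^2/2$. Attention accounts for at least half of $S$, and $\varphi(n)=e^{C_1R}$. Consequently,
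$$\mathbb E|F_X-u_y|^2\le2e^{C_1R-c_1S/4}+CN\epsilon_0+CnNe^{-c\epsilon_0^2d}.$$
Under the hypotheses, this is at most $c\delta^3/S^4$, with $c$ as small as we wish. Average over $X$ and apply Markov's inequality. With probability at least $1-\delta$, (5) holds and
$$\rho^2:=\mathbb E_X|F_X-u_y|^2\le2c\delta^2/S^4 .$$

**Part (a).** At $v=0$, the gradient in $\theta$ vanishes. The step on the pair $X_\pm$ gives $v=\eta(F_{X_+}-F_{X_-})/2$. On a test input $X$,
$$y\hat y\ge\eta\Big(\tfrac14|u_+-u_-|^2-|F_X-u_y|-\tfrac12|F_{X_+}-u_+|-\tfrac12|F_{X_-}-u_-|\Big).$$
By (5), the expected hinge loss is at most $2\eta\rho\le\delta$.

**Part (b).** Put $v^*=2Y(u_+-u_-)/|u_+-u_-|^2$. Then $\langle v^*,u_\pm\rangle=\pm Y$ and $|v^*|\le CS$. The population loss $\mathcal L$ satisfies $\mathcal L(v^*)\le|v^*|^2\rho^2/2\le\delta/4$.

Each batch loss is convex, nonnegative and 1-smooth in $v$, so $|\nabla\mathcal L_\tau|^2\le2\mathcal L_\tau$. Hence
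$$|v_{\tau+1}-v^*|^2\le|v_\tau-v^*|^2-\tfrac12\mathcal L_\tau(v_\tau)+\mathcal L_\tau(v^*).$$
Summing bounds the average expected loss by $2|v^*|^2/T+2\mathcal L(v^*)\le\delta$. ∎

## C Proof of Proposition 1

Let $p\ge4$ be even and put $M=Ze^{C_pS}n^{1/p}$. Call a quantity *moderate* if it is at most $M^C$, with an exponent independent of $p$. Factors depending only on $p$ are absorbed by $Z$.

Only finitely many such exponents occur below. Since $n\le e^R$, we can choose $p$ large, and then $c$ small, so that every moderate quantity is at most $P=e^{R/900}$.

By Lemma 1, the passes on $X$ and $X^\circ$ are strictly admissible and all matrices have norm at most $3$, except with probability $Z^{-5}$. Each step below adds a failure probability $O(Z^{-5})$.

**Step 1: Decay with position.** Let $\psi(t)=t^{-1/2}e^{-(t-1)/w}$. The average of $s^{-1/2}$ over $I_t$ is at most its average over $[1,t]$, which is at most $2t^{-1/2}$. So $\Pi\psi\le2e\psi\le6\psi$. Let $\mathcal A$ be the event that both passes are admissible. Lemma 3 and (2) give
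$$\|(x_{i,t}-x^\circ_{i,t})\mathbf 1_{\mathcal A}\|_p\le M\psi(t),\qquad\psi(n)\le e^{1-R/2}. \tag{7}$$

**Step 2: ReLU margins.** Given the past, each preactivation is $\mathcal N(0,1/d)$. If $n\le Z$, a union bound shows that all preactivations have moderate reciprocals.

Otherwise the context is blank, and all positions of $X^\circ$ carry the same state. With $r=Z^{-5}/(2Nd^{3/2})$, all preactivations of $X^\circ$ exceed $2r$ in absolute value, except with probability $Z^{-5}$.

Put $t_0=\lceil(3NMZ^5/r)^4\rceil$, which is moderate. By (7), the probability that $\mathcal A$ holds and $|x_{i,t}-x_{i,t}^\circ|>r/3$ for some $i$ and some $t>t_0$ is at most
$$N\sum_{t>t_0}\Big(\frac{3M}{r\sqrt t}\Big)^p\le N\Big(\frac{3M}{rt_0^{1/4}}\Big)^p\le Z^{-5}.$$
Outside this event, those positions have margin at least $r$. A union bound gives margin $r/t_0$ at the other positions.

**Step 3: Jacobians between sub-layers.** For either pass, let $G_{j\to i}=\partial z_i/\partial z_j$. In the post-normalized case, extend each sub-layer off the unit sphere by first normalizing its input.

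For a position $s$, put $\psi_s=\sum_{l\ge0}2^{-l}\Pi^l\mathbf 1_s$. Then $\psi_s\ge\mathbf 1_s$, $\Pi\psi_s\le2\psi_s$, and $\sum_s\psi_s(t)=2$.

Perturb one coordinate of $z_{j,s}$, apply Lemma 3, and let the perturbation tend to zero. By Fatou's lemma, on the strictly admissible event, block $(t,s)$ of $G_{j\to i}$ has $L^p$ norm at most $C_pde^{C_pS}\psi_s(t)$. Sum over $s$, then apply Markov's inequality and a union bound over $i,j,t$. The union over $t$ costs only $n^{1/p}$.

So all $G_{j\to i}$ have operator norm at most a moderate number $G$, where arrays carry the norm $\max_t|z_t|$.

**Step 4: Smoothness in a ball.** Treat the embedding as sub-layer 0. By Step 2, there is a radius with moderate reciprocal within which perturbing the input and parameters of a sub-layer preserves admissibility and all ReLU signs. There, its first two derivatives are bounded by $B=d^C$. This bound does not involve $n$, since the first two derivatives of softmax are bounded from $\ell^\infty$ to $\ell^1$.

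Let $e_i=z_i(\theta_0+\Delta)-z_i(\theta_0)$, with $e_{-1}=0$. Taylor expansion and unrolling give
$$|e_i|\le GB\sum_{j\le i}\big(|\Delta|+(|e_{j-1}|+|\Delta|)^2\big).$$
By induction, $|e_i|\le2(N+1)GB|\Delta|$ on a ball whose radius has moderate reciprocal.

On that ball, let $\mathsf A_j$ and $\mathsf B_j$ be the derivatives of sub-layer $j$ in its input and parameters, and let $\mathsf T_i=D_\theta z_i$. For two points of the ball, distinguished by a prime,
$$\mathsf T_i-\mathsf T_i'=\sum_{j\le i}G_{j\to i}\Big[(\mathsf A_j-\mathsf A_j(\theta_0))(\mathsf T_{j-1}-\mathsf T'_{j-1})+(\mathsf A_j-\mathsf A_j')\mathsf T'_{j-1}+\mathsf B_j-\mathsf B'_j\Big].$$
Shrink the radius by a moderate factor so that $(N+1)G\|\mathsf A_j-\mathsf A_j(\theta_0)\|\le1/2$. Unrolling $\mathsf T_i=\mathsf A_i\mathsf T_{i-1}+\mathsf B_i$ in the same way gives $\|\mathsf T_i\|\le2(N+1)GB$. So the states, and hence $\mathsf A_j$ and $\mathsf B_j$, have moderate Lipschitz constants on the ball. The displayed identity then gives a moderate Lipschitz constant for $\mathsf T_i$.

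The final normalization preserves these bounds. This proves condition 1 of flatness. It also shows that both passes are admissible throughout the ball.

**Step 5: Closeness of derivatives.** Put $\Phi=F_X-F_{X^\circ}$. Let $\mathcal E$ be the set of parameters at which both passes are admissible and $|\Phi|>e^{-R/4}$. By (7), $\Pr(\theta_0\in\mathcal E)\le CMe^{-R/4}$.

Put $h=e^{-R/8}$ and let $\mathbf e$ be a coordinate vector. If $\mathbf e$ belongs to an embedding or a shortcut weight, Lemma 3 gives the same bound at $\theta_0+h\mathbf e$. If it belongs to a matrix, the Gaussian likelihood ratio has second moment $e^{dh^2}$. Cauchy–Schwarz then gives
$$\Pr(\theta_0+h\mathbf e\in\mathcal E)\le e^{dh^2/2}\Pr(\theta_0\in\mathcal E)^{1/2}.$$
The number of coordinates is moderate. So, except with probability $Z^{-5}$, none of these points lies in $\mathcal E$.

By Step 4, they all lie in the ball, so $|\Phi|\le e^{-R/4}$ at each of them. A difference quotient bounds every partial derivative of $\Phi$ at $\theta_0$ by $2e^{-R/4}/h$ plus a moderate multiple of $h$. Hence $\|D\Phi(\theta_0)\|$ is at most a moderate multiple of $e^{-R/8}$, which is at most $e^{-R/9}$. ∎

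## D Proofs of Theorems 2 and 3

**Lemma 4.** *Suppose a task has two inputs $X_\pm$, both $\varepsilon$-flat at $\theta_0$ relative to the all-blank input. If $\varepsilon\le c$ and $Z^{2/\mu}\le P$, then stable SGD has progress at most $\sqrt\varepsilon$ throughout, except with probability $2Z^{-2}$ over the samples.*

*Proof.* Let $u$ be the initial output on the all-blank input, and put $\mathcal K=J\Gamma J^\top$. Outputs have unit norm, so
$$J^\top u=0,\qquad DF_X(\theta)^\top F_X(\theta)=0. \tag{8}$$

*A reference trajectory.* Let $\bar y_\tau$ be the mean label of batch $\tau$. Define
$$\alpha_0=0,\qquad\xi_\tau=g(\alpha_\tau)-\bar y_\tau,\qquad\alpha_{\tau+1}=\alpha_\tau-\eta_\tau\xi_\tau .$$
The map $\alpha\mapsto\alpha-\eta_\tau g(\alpha)$ is nondecreasing, so $|\alpha_\tau|\le Y$ and $|\xi_\tau|\le2$. By symmetry, $\mathbb E\alpha_\tau=0$.

Changing $\bar y_j$ changes $\alpha_\tau$ by at most $2\eta_j\prod_{j<l<\tau}(1-\mu\eta_l)$. These numbers are at most $2\eta$ and sum to at most $2/\mu$. McDiarmid's inequality and a union bound give, except with probability $2Z^{-2}$,
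$$\max_{\tau\le T}\alpha_\tau^2\le(6\eta/\mu)\log Z. \tag{9}$$

*Linearization.* Omitting the index $\tau$, put
$$\Delta=\theta-\theta_0,\qquad\tilde v=v-\alpha u,\qquad q=\tilde v-\alpha J\Delta .$$
Suppose $|\Delta|+|\tilde v|\le\sqrt\varepsilon$. For either input, flatness gives
$$F_X=u+J\Delta+O(P\varepsilon),\qquad DF_X=J+O(P\sqrt\varepsilon).$$
Using (8), we obtain $\hat y=\alpha+\langle u,q\rangle+O(P\varepsilon)$ and $v-\alpha F_X=q+O(P\varepsilon)$. Here $|\langle u,q\rangle|\le\sqrt\varepsilon$ and $|q|=O(P\sqrt\varepsilon)$. Also by (8), $DF_X^\top v=DF_X^\top(v-\alpha F_X)$. Therefore
$$\nabla_v\mathcal L=\xi u+\xi J\Delta+g'(\alpha)\langle u,q\rangle u+O(P\varepsilon),\qquad\nabla_\theta\mathcal L=\xi J^\top q+O(P^2\varepsilon).$$

Since $\|\Gamma\|\le Z\le P$, the updates are
$$\tilde v_{\tau+1}=\tilde v_\tau-\eta_\tau\big(\xi_\tau J\Delta_\tau+g'(\alpha_\tau)uu^\top q_\tau\big)+O(P\varepsilon),$$
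$$\Delta_{\tau+1}=\Delta_\tau-\eta_\tau\xi_\tau\Gamma J^\top q_\tau+O(P^3\varepsilon). \tag{10}$$
Combine them using $\alpha_{\tau+1}+\eta_\tau\xi_\tau=\alpha_\tau$. With $\gamma_\tau=(\alpha_\tau-\alpha_{\tau+1})\alpha_{\tau+1}$,
$$q_{\tau+1}=\big(I-\eta_\tau g'(\alpha_\tau)uu^\top+\gamma_\tau\mathcal K\big)q_\tau+O(P^4\varepsilon). \tag{11}$$

*Telescoping.* Since $\mathcal Ku=0$, the matrices in (11) share an orthonormal eigenbasis. On $u$, their eigenvalues lie in $[0,1]$. On another eigenvector of $\mathcal K$, with eigenvalue $\lambda$, they equal $1+\lambda\gamma_\tau$, which is nonnegative by (1).

Now $\gamma_\tau\le(\alpha_\tau^2-\alpha_{\tau+1}^2)/2$. By (1), (9) and $Y\ge1$, every consecutive product satisfies
$$\prod_{l=j}^{\tau}(1+\lambda\gamma_l)\le e^{\lambda\alpha_j^2/2}\le Z^{2/\mu}\le P .$$

*Closing the induction.* Assume $|\Delta|+|\tilde v|\le\sqrt\varepsilon$ before step $\tau\le T\le P$. Then (11) gives $|q_j|=O(P^6\varepsilon)$ for $j\le\tau$. Next, (10) gives $|\Delta_\tau|=O(P^9\varepsilon)$, and hence $|\tilde v_\tau|=O(P^{10}\varepsilon)$. Since $P^{10}\varepsilon=\varepsilon^{0.9}$, the assumption persists.

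Finally, the progress equals $\frac12\langle v,F_{X_+}-F_{X_-}\rangle=O(P\varepsilon)\le\sqrt\varepsilon$. ∎

**Proof of Theorem 2.** Apply Proposition 1 to both inputs, and then Lemma 4 with $\varepsilon=e^{-R/9}$. ∎

**Proof of Theorem 3.** Let $\tilde\theta_\tau$ start at $\theta_0$ and undergo the same decay and noise as $\theta_\tau$, with no gradient steps. Each $\tilde\theta_\tau$ has the law of $\theta_0$ and is independent of the batches. Put $\varepsilon=e^{-R/9}$. By Proposition 1, except with probability $Z^{-2}$, every input of every batch $\tau$ is $\varepsilon$-flat at $\tilde\theta_\tau$.

Let $r_\tau=|(\theta_\tau-\tilde\theta_\tau,v_\tau)|$. Decay and noise do not increase it. While $r_\tau\le\sqrt\varepsilon$, the loss of a pair is $1-\frac12\langle v,F_{X_+}-F_{X_-}\rangle$. The two inputs share the same $X^\circ$. So their outputs differ by $O(P\varepsilon)$, and their derivatives differ by $O(P\sqrt\varepsilon)$.

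The full gradient therefore has norm $O(P\varepsilon)$. By induction, $r_\tau\le CT\Lambda P\varepsilon\le\sqrt\varepsilon$ for all $\tau\le T$. Every prediction is then at most $|v_\tau|\le\sqrt\varepsilon$ in absolute value. ∎

## E Proof of Theorem 4

Let $c_0$ be the constant in Theorem 2. If $S\le c_0R/2$, that theorem applies. This covers Pre-LN, for which $S\le\log(2Z)$.

Suppose instead that $S>c_0R/2$, and consider LAST. For every $\theta$, positions $1,\dots,n-1$ share one state. The network thus reduces to the two states $x_1$ and $x_n$, with
$$m^a_1=x_1,\qquad m_n^a=x_1+A^a_{nn}(x_n-x_1).$$
Put $\varrho=d^{-1/2}+1/w$, which we may take smaller than any given constant. By Lemma 2 and the moment form of Bernstein's inequality, both states satisfy $\||f|^2-1\|_4\le C\varrho$ and $\|\langle x,f\rangle\|_4\le C\varrho$.

Repeat the proof of (4) with $p=2$, now using $\zeta=|u|^2/(1+b^2)-1$. We have $\|\zeta\|_4\le Cb\varrho$ and $|\mathbb E\zeta|\le Cb^2\varrho$, and admissibility gives $\zeta\ge-7/8$. The expected squared difference after the sub-layer, restricted to the admissible event, is therefore at most
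$$(1-\beta^2)|\delta_t|^2+\beta^2\,\mathbb E|\delta_f|^2+C\beta^2\varrho\,(|\delta_t|+\|\delta_f\|_4)^2. \tag{12}$$

For feedforward branches, (3) gives $\mathbb E|\delta_f|^2\le|\delta_t|^2$. For attention at either position, Lemma 2 gives $\|m^a_t-m'^a_t-\delta_1\|_2\le C\varrho(|\delta_1|+|\delta_n|)$. Hence
$$\mathbb E|\delta_f|^2\le|\delta_1|^2+C\varrho(|\delta_1|+|\delta_n|)^2 .$$

There are two consequences.

1. For any two passes of this two-state system, $\max(\mathbb E|\delta_1|^2,\mathbb E|\delta_n|^2)$ grows by a total factor of at most $e^{C\varrho S}$.
2. For the passes on $X$ and $X^\circ$ we have $\delta_1=0$. Attention accounts for at least half of $S$, so $\|(F_X-F_{X^\circ})\mathbf 1_{\mathcal A}\|_2\le Ce^{-S/6}$.

As in Lemma 3, one shifted shortcut vector costs only a constant factor.

Now follow Appendix C with $M=Ze^{C\varrho S}$, and with $S/3$ in place of $R$. Step 2 is a union bound over two states. The first consequence supplies Step 3, and Step 4 is unchanged. The second consequence replaces (7) in Step 5. All moderate quantities are at most $e^{S/2700}$, because $\varrho$ and $(\log Z)/S$ are small.

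Thus both inputs are $e^{-S/27}$-flat, except with probability $2Z^{-4}$. Lemma 4 bounds the progress by $e^{-S/54}\le e^{-cR}$. ∎

## F Representing the Solution with Pre-LN

Let $E_\pm$ be the embeddings of the labels, and put $e=(E_+-E_-)/\sqrt2$. Set all feedforward, query and key matrices to zero. In attention, take $V=I$ and $O=4ee^\top$.

With a blank context, each quantity $y\langle e,z_t\rangle$ is nonnegative and nondecreasing in depth. The part of $z_t$ orthogonal to $e$ has norm at most $1$. Call position $t$ *reached* if $y\langle e,z_t\rangle\ge1/\sqrt2$, which implies $y\langle e,x_t\rangle\ge1/2$. Position 1 is reached initially.

Suppose positions $1,\dots,t$ are reached. For every $t'\le t+\min(t,\lceil w/2\rceil)$, at least half of $I_{t'}$ is reached. The next attention sub-layer therefore adds at least $1$ to $y\langle e,z_{t'}\rangle$. So position $n$ is reached after $O(R)$ sub-layers.

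By symmetry, the two values of $\langle e,F_X\rangle$ are opposite. A bounded multiple of $e$, used as the readout, attains zero loss. ∎
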